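\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\1{\mathbf{1}}
\def\Poi{\operatorname{Poi}}
\def\Var{\operatorname{Var}}
\def\OPT{\mathit{OPT}}

\begin{document}

\title{A Short Proof of the RPAP Approximation Ratio for Stochastic Bin Packing of Bernoulli Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the RPAP Approximation Ratio}
\institute{}
\maketitle

\begin{abstract}
Tasks that are often idle can share a machine, provided that an overload remains unlikely.
For independent scaled Bernoulli tasks and a tolerated overflow probability $0<\alpha\le\frac12$, Kanas and Rzadca gave an online packing algorithm, RPAP, with an explicit asymptotic approximation ratio.
We give a short, self-contained proof of their theorem for the same parameters, with no loss in the ratio or the additive term.
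A known stopping argument replaces their induction with a discount function.
The convexity of the exponential function replaces their estimates of the incomplete gamma function, and also closes a gap in those estimates.
\end{abstract}

\section{Introduction}

Reserving the peak demand of every task in a data center wastes machines, since the peaks rarely coincide.
Stochastic Bin Packing (SBP)~\cite{bursty,goel} describes the alternative: demands are random items, machines are unit bins, and each bin may overflow with probability at most $\alpha$.
A task that is either idle or working at a fixed rate becomes a scaled Bernoulli item.

For independent items of this kind and $0<\alpha\le\frac12$, Kanas and Rzadca~\cite{kr} introduced Refined Poisson Approximation Packing (RPAP).
Their main theorem~\cite[Theorem~1]{kr} says that RPAP uses at most $C\cdot\OPT+K$ bins, where $\OPT$ is the optimum and $C$ and $K$ are explicit functions of the parameters.
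Nearly all the work in its proof goes into two inequalities.
One bounds the expected load of a bin that rarely overflows.
The other compares the Poisson capacities that RPAP assigns to items of different sizes.

\medskip
\noindent\textbf{This note simplifies the proof in three places:}
\begin{itemize}
\item We bound the expected load by taking the expectation of a single stopped sum, in the manner of Dean, Goemans and Vondr\'ak~\cite{dgv} (Lemma~\ref{lem:mean}).
\item We compare the Poisson capacities on a logarithmic scale. There the comparison follows from the fact that chords of a convex function have increasing slopes (Lemma~\ref{lem:quantile}).
\item We count the bins in one chain of inequalities, without averaging over bins or treating groups with a single bin separately (Theorem~\ref{th:main}).
\end{itemize}
We use no lemma of~\cite{kr}, and we also prove that the packing respects the overflow constraint.
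The same argument allows Next Fit inside RPAP, and gives a slightly smaller ratio when the bound on item sizes is below~1.

\section{Related work}

Kleinberg, Rabani and Tardos~\cite{bursty} studied SBP with Bernoulli items, and Goel and Indyk~\cite{goel} treated Poisson, exponential and Bernoulli items.
RPAP shares with~\cite{bursty} the idea of packing groups of similar items separately.
The only earlier analysis of RPAP that we know of is the original one.

In stochastic knapsack, Dean et al.~\cite{dgv} bound the mean size of the items inserted up to the first overflow by a martingale argument.
Lemma~\ref{lem:mean} is their idea applied to a fixed order of items.

The statement of Lemma~\ref{lem:quantile} is also known.
For a gamma variable $G_r$ of shape $r$ and scale~1, Sun, Hu and Sun~\cite[Section~2.1]{shs} show that $\P(G_{r+1}\le x(r+1))<\P(G_r\le xr)$ when $0<x\le1$.
They integrate by parts twice and estimate the remaining integral, and then obtain $\P(G_r\le r)>\frac12$ from the central limit theorem.
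These two facts together imply the lemma.
Kagan and Malinovsky~\cite{km} count crossings of gamma densities. This orders the quantiles below a certain level, which would still have to be compared with $\frac12$.
Our proof gets both the monotonicity and the threshold $\frac12$ from one convexity inequality, with no integral estimate or limit theorem.
Its ingredients are classical: the log-gamma family completed by the normal law, due to Prentice~\cite{prentice}, and the fact that a monotone likelihood ratio orders distributions~\cite{orders}.
We have not found them used for this lemma elsewhere.

\medskip
\noindent\textbf{Comparison with Kanas and Rzadca~\cite{kr}:}
The algorithm, the constant $C$ and the plan of comparing packings through their expected load are theirs.
Their load bound (Lemma~6 there) strengthens the claim by a discount function and tracks recurrences for this function and for the overflow probability.
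Their capacity comparison (Lemma~11 there) uses a recurrence for the incomplete gamma function, an integral estimate and a cited theorem on the Poisson median.
We need none of these.

The last step of that comparison also has a gap.
In the notation of Section~\ref{sec:notation}, it requires $Q^{-1}(k,\frac12)\le k(k-1)/(k+1)$.
This fails for $k=2$, because $Q(2,\cdot)$ is decreasing and $Q(2,\frac23)=\frac53e^{-2/3}>\frac12$.
The statement of their lemma is nevertheless true, by Lemma~\ref{lem:quantile}.

\section{Problem formulation and notation}\label{sec:notation}

Fix $0<\alpha\le\frac12$ and $0<s_{\max}\le1$.
The items $X_1,\dots,X_n$ are independent, and $X_i$ equals $s_i\in(0,s_{\max}]$ with probability $p_i\in(0,1]$ and $0$ otherwise.
The \emph{load} $B$ of a bin is the sum of its items.
A bin is \emph{viable} if $\P(B>1)\le\alpha$, and $\OPT$ is the least number of viable bins that hold all the items.

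For an integer $r\ge1$ let
\begin{equation}\label{eq:Q}
Q(r,\lambda)=\P(\Poi(\lambda)<r)=1-\int_0^\lambda\frac{t^{r-1}e^{-t}}{(r-1)!}\,dt .
\end{equation}
The two expressions agree at $\lambda=0$ and have the same derivative.\footnote{This is the function used in the proofs of~\cite{kr} (Lemma~5 and the appendix), although Section~3 there defines $Q$ with a non-strict inequality.}
We write $Q^{-1}$ for the inverse in $\lambda$ and put $q_r=Q^{-1}(r,1-\alpha)$.
Thus $q_r$ is the $\alpha$-quantile of the gamma density integrated in~\eqref{eq:Q}.

\section{The RPAP Algorithm}\label{sec:rpap}

RPAP~\cite{kr} has two parameters, $p_{\max}\in(0,1)$ and $s_{\min}\in(0,s_{\max})$. Put
\begin{gather*}
k_{\min}=\lfloor1/s_{\max}\rfloor,\qquad k_{\max}=\lceil1/s_{\min}\rceil-1,\qquad \lambda_k=q_{k+1},\\
\mu_0=\frac{2\alpha+s_{\min}-\sqrt{s_{\min}^2+4\alpha s_{\min}}}{2\alpha}.
\end{gather*}
The number $\mu_0$ is the root in $(0,1)$ of $\alpha(1-\mu)^2=s_{\min}\mu$.
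Each arriving item receives a group and a deterministic \emph{weight} $w_i$:
\begin{itemize}
\item If $p_i>p_{\max}$, it joins the \emph{confident} group, and $w_i=s_i$.
\item If $p_i\le p_{\max}$ and $s_i\le s_{\min}$, it joins the \emph{minor} group, and $w_i=p_is_i/\mu_0$.
\item Otherwise it joins the \emph{standard} group number $k=\lfloor1/s_i\rfloor$, and $w_i=\frac1{\lambda_k}\ln\frac1{1-p_i}$.
Here $k_{\min}\le k\le k_{\max}$ and $\frac1{k+1}<s_i\le\frac1k$.
\end{itemize}
There are $K=k_{\max}-k_{\min}+3$ groups, each with its own bins.

An item \emph{fits} into a bin if the bin's total weight, with the item added, is at most~1.
Each group is packed by an Any-Fit rule: the item goes into some bin of its group where it fits, and into a new bin only if there is none.
We also allow Next Fit, which tries only the group's most recently opened bin.
For some parameters a weight can exceed~1. Such an item opens a new bin and remains alone in it.

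\section{Proof of Correctness}

\begin{lemma}\label{lem:viable}
Every bin produced by RPAP is viable.
\end{lemma}
\begin{proof}
A single item never overflows. Any other bin has total weight at most~1, and we distinguish three cases.

In a confident bin, $B\le\sum_i s_i\le1$.

In a minor bin, $\E B\le\mu_0$ and $\Var B\le\sum_i p_is_i^2\le s_{\min}\mu_0$.
As in~\cite{kr}, Chebyshev's inequality gives $\P(B>1)\le s_{\min}\mu_0/(1-\mu_0)^2=\alpha$.

In a standard bin of group $k$, take independent $N_i\sim\Poi(\lambda_kw_i)$.
Since $\P(N_i\ge1)=p_i$, we may realize the items as $X_i=s_i\1\{N_i\ge1\}\le N_i/k$.
An overflow then forces $\sum_iN_i\ge k+1$.
This sum is Poisson with mean at most $\lambda_k$, so $\P(B>1)\le1-Q(k+1,\lambda_k)=\alpha$.
\qed
\end{proof}

\section{Approximation Ratio}

Section~\ref{sec:ratio} proves the theorem for arbitrary parameters.
Section~\ref{sec:parameters} recovers the closed form for the parameters chosen in~\cite{kr}.

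\subsection{Proof of the Approximation Ratio}\label{sec:ratio}

We first bound the expected load of any viable bin.

\begin{lemma}\label{lem:mean}
The load of a viable bin satisfies $\E B\le\dfrac{1+\alpha s_{\max}}{1-\alpha}$.
\end{lemma}
\begin{proof}
Call the items of the bin $X_1,\dots,X_m$, and let $S_i=X_1+\dots+X_i$, with $S_0=0$. Consider
\[
T=\sum_{i=1}^m X_i\,\1\{S_{i-1}\le1\}.
\]
If $B\le1$, then $T=B\le1$.
Otherwise $T$ is the first partial sum above~1, so $T\le1+s_{\max}$.
Since $X_i$ is independent of $S_{i-1}$, and $S_{i-1}\le B$,
\[
(1-\alpha)\,\E B\le\sum_{i=1}^m\E X_i\cdot\P(S_{i-1}\le1)=\E T\le1+\alpha s_{\max}.
\]
Dividing by $1-\alpha$ gives the claim.
\qed
\end{proof}

The second lemma shows that $\lambda_k/(k+1)$ is smallest at $k=k_{\min}$.

\begin{lemma}\label{lem:quantile}
For $0<\alpha\le\frac12$ and integers $1\le a\le b$, we have $q_a/a\le q_b/b$.
\end{lemma}
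\begin{proof}
Substitute $t=re^{\varepsilon u}$ in~\eqref{eq:Q}, with $\varepsilon=1/\sqrt r$.
This shows that $\sqrt r\,\ln(q_r/r)$ is the $\alpha$-quantile of the probability density
\[
f_\varepsilon(u)=c_\varepsilon\exp\bigl(u/\varepsilon-e^{\varepsilon u}/\varepsilon^2\bigr),\qquad u\in\mathbb R,
\]
where $c_\varepsilon$ is a normalizing constant.
Let $f_0$ be the standard normal density. Its $\alpha$-quantile is at most $0$, because $\alpha\le\frac12$. We have
\[
-(\ln f_\varepsilon)'(u)=\frac{e^{\varepsilon u}-1}{\varepsilon},\qquad -(\ln f_0)'(u)=u .
\]
For each real $u$, these are slopes of the convex function $x\mapsto e^{xu}$: of its chord over $[0,\varepsilon]$, and of its tangent at $0$.
They are therefore nondecreasing in $\varepsilon\ge0$.
Hence, for $0\le\delta\le\varepsilon$, the ratio $f_\delta/f_\varepsilon$ is nondecreasing in $u$.

It follows that $f_\delta-f_\varepsilon$ can change sign only from negative to positive.
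Its total integral is zero, so $\int_{-\infty}^z f_\delta\le\int_{-\infty}^z f_\varepsilon$ for every $z$.
Thus the $\alpha$-quantile of $f_\varepsilon$ is at most that of $f_\delta$.
Applying this to $1/\sqrt a\ge1/\sqrt b\ge0$ gives
\[
\sqrt a\,\ln\frac{q_a}{a}\;\le\;\sqrt b\,\ln\frac{q_b}{b}\;\le\;0 .
\]
As $\ln(q_b/b)\le0$, the middle term is at most $\sqrt a\,\ln(q_b/b)$, and the lemma follows.
\qed
\end{proof}

As in~\cite{kr}, define
\[
\lambda_{\min}=\frac{Q^{-1}(k_{\min}+1,1-\alpha)}{k_{\min}+1},\qquad
\mu_{\min}=\tfrac12\min\bigl(p_{\max},\,\mu_0,\,(1-p_{\max})\lambda_{\min}\bigr).
\]

\begin{theorem}\label{th:main}
Let $0<\alpha\le\frac12$, $0<p_{\max}<1$ and $0<s_{\min}<s_{\max}\le1$.
Suppose that RPAP, with an Any-Fit rule or Next Fit, packs independent scaled Bernoulli items of sizes at most $s_{\max}$ into $M$ bins. Then
\[
M\le\frac{1+\alpha s_{\max}}{(1-\alpha)\mu_{\min}}\,\OPT+k_{\max}-k_{\min}+3 .
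\]
In particular, the bound of~\cite[Theorem~1]{kr} holds:
\[
M\le C\cdot\OPT+k_{\max}-k_{\min}+3,\qquad C=\frac{1+\alpha}{(1-\alpha)\mu_{\min}} .
\]
\end{theorem}
\begin{proof}
Every item satisfies $2w_i\le p_is_i/\mu_{\min}$.
Indeed, a confident item has $w_i\le p_is_i/p_{\max}$, and a minor item has $w_i=p_is_i/\mu_0$.
For a standard item of group $k$, Lemma~\ref{lem:quantile} gives $\lambda_k\ge(k+1)\lambda_{\min}\ge\lambda_{\min}/s_i$.
Together with $\ln x\le x-1$, this yields
\[
w_i\le\frac{p_i}{(1-p_i)\lambda_k}\le\frac{p_is_i}{(1-p_{\max})\lambda_{\min}} .
\]

In each group, pair consecutive bins in the order of opening, as in the classical analysis of Next Fit~\cite{johnson}.
Each pair has weight above~1, because the item that opened its second bin did not fit into its first.
At most one bin in each of the $K$ groups is unpaired. Therefore
\[
M-K\le2\sum_{i=1}^n w_i\le\frac1{\mu_{\min}}\sum_{i=1}^n\E X_i\le\frac{1+\alpha s_{\max}}{(1-\alpha)\mu_{\min}}\,\OPT,
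\]
where the last step sums Lemma~\ref{lem:mean} over the bins of an optimal packing.
\qed
\end{proof}

\subsection{Choice of the parameters}\label{sec:parameters}

Following~\cite{kr}, take $p_{\max}=\lambda_{\min}/(1+\lambda_{\min})$ and any $s_{\min}\in(0,s_{\max})$ with $s_{\min}\le\alpha(1-p_{\max})^2/p_{\max}$.
The first choice gives $(1-p_{\max})\lambda_{\min}=p_{\max}$.
The second gives $\mu_0\ge p_{\max}$, because $(1-\mu)^2/\mu$ decreases on $(0,1)$.
Hence $\mu_{\min}=p_{\max}/2$ and
\[
C=2\,\frac{1+\alpha}{1-\alpha}\left(1+\frac1{\lambda_{\min}}\right).
\]
For $s_{\max}=1$ we have $1/\lambda_{\min}=2/Q^{-1}(2,1-\alpha)$, which gives the formula in~\cite[Eq.~6]{kr}.

\section{Conclusions}

For independent scaled Bernoulli items and $0<\alpha\le\frac12$, the guarantee of RPAP follows from a stopped sum, a convexity inequality and a pairing of bins.
The proof also shows the role of the restriction $\alpha\le\frac12$: it is needed only to make a quantile of the standard normal law nonpositive.
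Since Next Fit suffices, RPAP keeps its guarantee while inspecting a single bin per item.

\end{document}
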